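# The complexity of model selection for bandits and interactive decision making

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner is given nested model classes $\mathcal F_1\subset\dots\subset\mathcal F_M$ and wants regret $R_m$ whenever the true model lies in $\mathcal F_m$. We study which profiles $(R_1,\dots,R_M)$ are possible when the classes are arbitrary. We introduce a budgeted version of the decision-estimation coefficient and use it to prove lower and upper bounds for contextual bandits, structured bandits, and general interactive decision making.

For profiles above $\sqrt T$, the bounds match up to logarithmic factors in two broad cases. The first is convex classes with polynomially many decisions. The second is structured bandits in which the largest class is arbitrary and the others have small entropy. In general, the bounds differ by the cost of *estimating* a model in the smaller class of each pair, plus the cost of *testing one fixed decision* in the larger class. Neither cost can be dropped.

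For structured bandits the testing cost is an absolute constant, so the price of guarding against a larger class does not depend on its entropy. For contextual bandits, any sublinear testing rate yields a model selection guarantee, and a square-root testing rate yields the oracle rate.

## 1 Introduction

In statistical learning, model selection has a general theory. Whatever the nested classes are, structural risk minimization does almost as well as a learner who is told the smallest class containing the truth (Vapnik, 1982). Bandit feedback makes the problem harder, because the exploration needed for a large class is wasteful for a small one.

Foster, Krishnamurthy and Luo (2019) initiated the study of this problem for contextual bandits and obtained regret $\tilde O(T^{2/3}d_{m^\star}^{1/3})$ for nested linear classes. They asked what happens beyond linear classes and what role sublinear loss estimation plays. They also hoped for extensions to other forms of interactive learning. Marinov and Zimmert (2021) then showed that no such guarantee holds for all classes. The answer must therefore depend on the hierarchy, and it has been worked out only for particular ones. This leaves the general question: *Given an arbitrary hierarchy, which regret guarantees can one algorithm achieve simultaneously?*

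We answer in terms of a one-shot optimization problem for each pair $i\le j$. Fix a reference model built from $\mathcal F_i$, and choose a distribution over decisions whose regret under the reference is within a budget. The *budgeted coefficient* measures how much better the optimal loss can be in a model from $\mathcal F_j$ that this distribution fails to distinguish from the reference.

We prove that a small coefficient is necessary when models are distinguished at squared distance $1/T$. It is sufficient at squared distance $(h_i+\tau_j)/T$, where $h_i$ is the estimation complexity of $\mathcal F_i$ and $\tau_j$ is the complexity of testing one decision in $\mathcal F_j$. For convex classes with a finite decision set $\Pi$, squared distance $\log(|\Pi|T)/T$ is sufficient.

The upper bound rests on two observations. First, a learner can check the accuracy of its past predictions by drawing a few past decisions at random and replaying each many times. This avoids learning anything about the larger class. Second, a successful check gives a lower bound on the optimal loss. The learner can then control its regret in the next epoch by watching its own losses.

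## 2 Preliminaries

We use the framework of decision making with structured observations (Foster et al., 2021). There is a set $\Pi$ of decisions. A *model* $f$ assigns to each $\pi\in\Pi$ a distribution $f(\pi)$ over outcomes. An outcome consists of a loss $\ell\in[0,1]$ and an arbitrary side observation. In each of $T\ge8$ rounds, the learner chooses $\pi_t$ and sees a fresh draw from $f^\star(\pi_t)$.

Let $L_f(\pi)$ be the mean loss, and let $L_f(p)$ be its average under a distribution $p$ on $\Pi$. Put
$$L_f^\star=\min_\pi L_f(\pi),\qquad \Delta_f(p)=L_f(p)-L_f^\star,\qquad \mathrm{Reg}=\sum_{t=1}^T\Delta_{f^\star}(\pi_t).$$
We abbreviate $L^\star=L^\star_{f^\star}$. We assume that minima over decisions are attained, and take measurability for granted.

In a *contextual bandit*, a decision is a policy. The outcome is a context $x\sim\nu$ and a binary loss with mean $f(x,\pi(x))\in[1/4,3/4]$. For upper bounds this covers all losses in $[0,1]$, since the learner can replace $\ell$ by a bit with mean $1/4+\ell/2$. The distribution $\nu$ is known unless we say otherwise. A *structured bandit* is the case of a single context, with arbitrarily many actions.

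**Model selection.** The learner is given $\mathcal F_1\subset\dots\subset\mathcal F_M$. A *profile* is a sequence $\sqrt T\le R_1\le\dots\le R_M$. It is *achievable* if one algorithm guarantees $\mathbb E\,\mathrm{Reg}\le R_m$ for every $m$ and every $f^\star\in\mathcal F_m$.

**Related work.** Corralling and regret balancing combine arbitrary base algorithms (Agarwal et al., 2017; Pacchiano et al., 2020a,b; Cutkosky et al., 2020). If base $j$ has regret $\sqrt{c_jT}$, they give $R_j\approx c_jT/R_1$ for small $R_1$, and so square the complexity factor. Marinov and Zimmert (2021) gave worst-case lower bounds for this trade-off, answering the open problem of Foster et al. (2020) negatively.

Test-based methods do better for linear classes (Foster et al., 2019; Muthukumar and Krishnamurthy, 2022). For general classes they have needed conditions on the misspecification of the smaller classes (Ghosh et al., 2021; Ghosh and Chowdhury, 2022; Krishnamurthy et al., 2024). Sharp trade-offs are known for multi-armed bandits (Lattimore, 2015), Hölder classes (Locatelli and Carpentier, 2018; Hadiji, 2019), finite-armed linear bandits (Zhu and Nowak, 2022), and Matérn kernels (Liu and Singh, 2023). We know of no earlier result that determines the trade-off for general hierarchies.

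For a single class, Foster et al. (2021) introduced the decision-estimation coefficient. Our coefficient modifies the constrained version of Foster, Golowich and Han (2023), whose algorithms also work in epochs and test randomly selected predictions. Our lower bound uses a stopping argument related to theirs and to that of Glasgow and Rakhlin (2023). For convex classes we use the device of conditioning on the optimal decision (Russo and Van Roy, 2016; Foster et al., 2022).

Our sampling schedule is Levin's work investment strategy (Levin, 1985; Goldreich, 2014). Separating learning from verification appears in Karnin (2016). Maiti et al. (2026) repeat random actions to estimate a Euclidean norm.

**Technical preliminaries and assumptions.** Let $D_H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, and define
$$D_p^2(f,g)=\mathbb E_{\pi\sim p}D_H^2(f(\pi),g(\pi)).$$
Total variation is at most $D_H$, so $|L_f(p)-L_g(p)|\le D_p(f,g)$. In a contextual bandit, $D_H^2(f(\pi),g(\pi))$ lies between $2/3$ and $2$ times $\mathbb E_x(f-g)^2(x,\pi(x))$.

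We write $\mathrm{co}(\mathcal F)$ for the set of mixtures of models in $\mathcal F$. Throughout, $\delta=T^{-3}$ and $\Lambda=\lceil3\ln T\rceil$. The notation $\tilde O$ hides logarithmic factors.

A number $h_m\ge1$ is an *estimation complexity* for $\mathcal F_m$ if there is an online estimator, with predictions $\hat f_t\in\mathrm{co}(\mathcal F_m)$, that has the following property. For every $f^\star\in\mathcal F_m$ and all adaptively chosen $p_t$, if $\pi_t\sim p_t$, then with probability at least $1-\delta$,
$$\sum_{t\le T}D_{p_t}^2(f^\star,\hat f_t)\le h_m.$$
For finite classes one can take $h_m=\ln|\mathcal F_m|+2\Lambda$ (Lemma 4). For regression classes with a sup-norm $1/T$-cover of size $N$, exponential weights gives $h_m=O(\log(NT))$ (see Foster and Rakhlin, 2023).

A number $\tau_m\ge1$ is a *testing complexity* for $\mathcal F_m$ if, for every $\bar f\in\mathrm{co}(\mathcal F_m)$, every single decision $\pi$, and every $u\in[\tau_m/T,2]$, there is a test with the following property. For each $f\in\mathcal F_m$, given $\lceil\tau_m/u\rceil$ draws from $f(\pi)$, it reports "far"

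- with probability at least $2/3$ if $D_H^2(f(\pi),\bar f(\pi))\ge u$;
- with probability at most $1/3$ if $D_H^2(f(\pi),\bar f(\pi))\le u/100$.

This is a testing version of the residual estimation problem of Foster et al. (2019).

## 3 Model selection for general classes

For $i\le j$, a reference model $\bar f$, a budget $\rho$, and a radius $\varepsilon$, define the *budgeted coefficient*
$$\mathsf{dec}_{i,j}(\bar f;\rho,\varepsilon)=\inf_{p:\ \Delta_{\bar f}(p)\le\rho}\ \ \sup_{\substack{g\in\mathcal F_i,\ f\in\mathcal F_j\\ D_p(g,\bar f)\le\varepsilon,\ D_p(f,\bar f)\le\varepsilon}}\big(L^\star_{\bar f}-L_f^\star\big)_+ .$$
An empty supremum is zero. The model $g$ matters only when $\bar f\notin\mathcal F_i$: it lets $p$ succeed by separating $\bar f$ from all of $\mathcal F_i$.

To express this on the scale of regret, define
$$\Phi_{i,j}(R,b)=\sup_{0<n\le T}\ \sup_{\bar f\in\mathrm{co}(\mathcal F_i)}n\cdot\mathsf{dec}_{i,j}\big(\bar f;R/n,\sqrt{b/n}\big),$$
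where $n$ is real. This function is nonincreasing in $R$ and nondecreasing in $b$. Substituting $n/\kappa$ for $n$ gives
$$\Phi_{i,j}(\kappa R,\kappa b)\le\kappa\,\Phi_{i,j}(R,b)\qquad(\kappa\ge1).\tag{1}$$

Our algorithm takes a profile satisfying $\Phi_{i,j}(R_i,b_{i,j})\le R_j$, where $b_{i,j}=h_i+\tau_j$. A preprocessing step ensures $M\le\Lambda$ (Appendix B.3). Put $\lambda=8000\Lambda^2$.

The algorithm has one *stage* for each class, and each stage consists of *epochs* with a doubling parameter $n$. In stage $i$, the budget is $\rho=\lambda R_i/n$. Given $\bar f\in\mathrm{co}(\mathcal F_i)$, choose for each $j\ge i$ a distribution with value at most $2\lambda R_j/n$ in the problem defining $\mathsf{dec}_{i,j}(\bar f;\rho,\sqrt{\lambda b_{i,j}/n})$. One exists by the definition of $\Phi_{i,j}$, applied at $n/\lambda$. Let $p(\bar f)$ be the uniform mixture of these distributions.

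The algorithm also keeps a *ceiling* $U$ on acceptable average loss and a *fallback* distribution $q$.

> **Algorithm 1.** For $i=1,\dots,M$, set $U=1$, choose any $q$, and run the following epoch for $n=8,16,32,\dots$. "Reject" ends stage $i$.
>
> 1. **Explore.** Restart the estimator for $\mathcal F_i$. For $t=1,\dots,n$:
>    - Get $\hat f_t$. Let $v_t$ be $L^\star_{\hat f_t}$ rounded up to a multiple of $1/T$.
>    - If $v_t\le U$, call the round *live* and set $p_t=p(\hat f_t)$. Otherwise set $p_t=q$.
>    - Play $\pi_t\sim p_t$ and give the outcome to the estimator.
>    - Reject if $\sum_{s\le t}(\ell_s-U)>2\lambda R_i$.
> 2. **Count.** Reject if more than $n/4$ rounds were not live.
> 3. **Check.** For every $j\ge i$, run Algorithm 2 on $(\hat f_t,p_t)_{t\le n}$ with class $\mathcal F_j$ and tolerance $b_{i,j}/n$. Reject if any run fails, or if no $g\in\mathcal F_i$ has $\sum_tD_{p_t}^2(g,\hat f_t)\le h_i$.
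> 4. **Update.** Let $v$ be the $(n/2)$-th smallest of the $v_t$. Let $q$ be the average of $p_t$ over $\{t:v_t\le v\}$, and set $U=v+2\rho$.
>
> Stop after $T$ rounds. If every stage is rejected, play arbitrarily.

### 3.1 Key idea: Checking predictions without learning the larger class

Step 3 must decide whether the average prediction error
$$\mathcal E=\frac1n\sum_{t\le n}D_{p_t}^2(f^\star,\hat f_t)$$
is small. Fitting a model from $\mathcal F_j$ would resolve $\mathcal E$ to accuracy $h_j/n$. We use instead the fact that a past decision can be replayed.

The error might be spread thinly over all decisions, or concentrated on a few. The first case calls for a few long tests and the second for many short ones. Both cost about the same number of rounds, so we try every scale.

> **Algorithm 2 (Audit).** The inputs are $(\hat f_t,p_t)_{t\le n}$, a class $\mathcal F_j$, and a tolerance $\alpha\ge\tau_j/T$. For each level $u\in\{\alpha,2\alpha,4\alpha,\dots\}$ with $u\le2$, repeat the following $\Lambda u/\alpha$ times, independently:
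>
> - Draw $t$ uniformly from $\{1,\dots,n\}$ and draw $\pi\sim p_t$.
> - Playing only $\pi$, run the test for $(\hat f_t,\pi,u)$ on $18\Lambda+1$ fresh samples. Record a *flag* if a majority report "far".
>
> Fail if some level records more than $202\Lambda$ flags. Otherwise pass.

**Lemma 1.** *The audit uses a fixed number of rounds, which is $O(\Lambda^3\tau_j/\alpha)$. Each of its decisions has marginal law $\frac1n\sum_tp_t$. If $f^\star\in\mathcal F_j$, then with probability at least $1-\delta$ it passes when $\mathcal E\le\alpha$ and fails when $\mathcal E>1000\Lambda\alpha$.*

The gain comes from the fact that $\tau_j$ ignores the complexity of the class across decisions.

**Lemma 2.** *One can always take $\tau_m=100h_m$. In a contextual bandit, suppose that for each policy $\pi$ the functions $x\mapsto f(x,\pi(x))$, $f\in\mathcal F_m$, span a space of dimension at most $r$. Then one can take $\tau_m=O(\sqrt r)$.*

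Thus $\tau_m=O(1)$ for *every* structured bandit class. Likewise, $\tau_m=O(\sqrt S)$ for every class on $S$ contexts.

### 3.2 Main result

**Theorem 1 (Lower bound).** *There is an absolute constant $C$ such that, for every hierarchy, every achievable profile satisfies*
$$\Phi_{i,j}(CR_i,1)\le CR_j\qquad\text{for all }i\le j.$$

**Theorem 2 (Upper bound).** *Suppose that a profile satisfies*
$$R_i\ge\sqrt{h_iT}\quad\text{and}\quad\Phi_{i,j}(R_i,h_i+\tau_j)\le R_j\qquad\text{for all }i\le j.$$
*Then Algorithm 1 has $\mathbb E\,\mathrm{Reg}\le O(\log^8T)\,R_m$ whenever $f^\star\in\mathcal F_m$. The conditions for $i=M$ may be replaced by the existence of any algorithm with expected regret at most $R_M$ on $\mathcal F_M$, which is then used as the last stage.*

For convex classes, both complexities can be replaced by the logarithm of the number of decisions.

**Theorem 3 (Convex classes).** *Suppose that $\Pi$ and the outcome set are finite, and that each $\mathcal F_m$ is closed under mixtures. Let $b=\ln(|\Pi|T)$. If $R_1\ge\sqrt{bT}$ and $\Phi_{i,j}(R_i,b)\le R_j$ for all $i\le j$, then $O(\log^8T)\,R$ is achievable.*

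These theorems and (1) immediately give the following characterization. Call a profile *admissible* if $\Phi_{i,j}(R_i,1)\le R_j$ for all $i\le j$, and some algorithm has expected regret at most $R_M$ on $\mathcal F_M$.

**Corollary 1.** *If $R$ is achievable, then $CR$ is admissible. If $R$ is admissible, then $O(\kappa\log^8T)\,R$ is achievable, where*
$$\kappa=\max_{i<M}h_i+\max_j\tau_j.$$
*In the setting of Theorem 3, one may instead take $\kappa=\ln(|\Pi|T)$.*

We note several features of these results.

- They determine the achievable profiles, up to logarithmic factors, for every convex hierarchy with finitely many outcomes and polynomially many decisions. After discretization, this includes bandits over Hölder and Sobolev balls in fixed dimension.
- They do the same for structured bandits whenever $\mathcal F_{M-1}$ has polylogarithmic entropy. Here the action set and $\mathcal F_M$ are unrestricted.
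- No regularity of the coefficient in $\rho$ or $\varepsilon$ is needed.
- In other cases a gap remains between $b=1$ and $b=h_i+\tau_j$. We show below that neither summand can be dropped.

**Explicit rates.** The offset coefficient of Foster et al. (2021) is
$$\mathsf{dec}^{\mathrm o}_\gamma(\mathcal F)=\sup_{\bar f\in\mathrm{co}(\mathcal F)}\inf_p\sup_{f\in\mathcal F}\big[\Delta_f(p)-\gamma D_p^2(f,\bar f)\big].$$
If $\mathsf{dec}^{\mathrm o}_\gamma(\mathcal F_m)\le d_m/\gamma$, a learner who knows $m$ can achieve the *oracle rate* $O(\sqrt{d_mh_mT})$. One can take $d_m=O(K)$ for contextual bandits with $K$ actions (Foster and Rakhlin, 2020). For structured bandits and $\gamma\le T$, one can take the eluder dimension at scale $1/T$, up to logarithmic factors (Russo and Van Roy, 2013; Foster et al., 2021).

**Corollary 2.** *Suppose $d_m\ge1$ and $\mathsf{dec}^{\mathrm o}_\gamma(\mathcal F_m)\le d_m/\gamma$ for all $m$ and $0<\gamma\le T$. Then $O(\log^8T)\,R$ is achievable whenever*
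$$R_iR_j\ge d_j(h_i+\tau_j)T\qquad\text{for all }i\le j.\tag{2}$$

The black-box guarantees require $d_jh_jT$ on the right side. Taking $d_m,h_m,\tau_m$ nondecreasing and substituting in (2) gives the following rates.

| Setting | Condition | Regret, up to logarithmic factors |
|---|---|---|
| Structured bandits | none | $(d_m+h_m)\sqrt T$ |
| Structured bandits | $d_m/h_m$ nonincreasing | $\sqrt{d_mh_mT}$ |
| Contextual, $K$ actions | none | $\sqrt{KT}\,(\sqrt{h_m}+\tau_m)$ |
| Contextual, $K$ actions | $\tau_m=O(h_m^\beta)$, $\beta\in[1/2,1)$ | $\sqrt K\,T^\beta h_m^{1-\beta}$ |

The first row improves the black-box rate $d_mh_m\sqrt T$. It is the oracle rate whenever eluder dimension and entropy are comparable, as for well-conditioned generalized linear models. The second row includes the case where $d_m$ is a common bound and only the entropy is unknown.

The last row gives the guarantee that Foster et al. (2019) sought for general classes, under a sublinear testing condition of the kind they anticipated. At $\beta=1/2$ it is the oracle rate. The last two rows also hold for unknown $\nu$, provided that the estimators and tests do not use $\nu$ (Appendix B.5).

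**Both complexity terms are needed.** If $\tau_j$ could be dropped, Corollary 2 would give regret $\tilde O(\sqrt{KT\log|\mathcal F_m|})$ for all finite contextual classes. This contradicts Marinov and Zimmert (2021). The term $h_i$ is needed even when the smaller class has a single, known optimal decision.

**Proposition 1.** *Let $k$ be a sufficiently large multiple of $20$ with $2^{k/20}\ge10T$, and let $\omega\in(0,1]$. There are classes $\mathcal F_1\subset\mathcal F_2$ with $h_1=O(k)$ and $\tau_1,\tau_2=O(1)$ such that:*

1. *On their own, they admit expected regret $0$ and $k/\omega$, respectively.*
2. *$\Phi_{1,j}(20b/\omega,b)\le20b/\omega$ for every $b\ge1$ and $j\in\{1,2\}$.*
3. *Any algorithm with expected regret at most $k/(400\omega)$ on $\mathcal F_1$ has expected regret at least $0.4T$ on some model in $\mathcal F_2$.*

Taking $k\asymp T^{1/10}$ and $\omega=T^{-3/5}$ shows that $h_1+\tau_j$ in Theorem 2 cannot be replaced by $h_1/\log^9T+\tau_j$.

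### 3.3 Proof sketch

Consider Theorem 2 with two classes, and ignore logarithmic factors.

If $f^\star\in\mathcal F_1$, the estimator has total error at most $h_1$ in each epoch, so the audits pass. Most predictions are then close to the truth. The definition of the coefficient gives $v_t\le L^\star+R_1/n$ for those rounds. The fallback prevents the remaining predictions from causing large losses, and the first stage is never rejected.

If $f^\star\in\mathcal F_2\setminus\mathcal F_1$, the estimator has no guarantee. However, any epoch that passes its audit has total error at most $h_1+\tau_2$. The coefficient then gives $v\le L^\star+R_2/n$. During the next exploration step, the learner stops as soon as its losses exceed the new ceiling by a total of $R_1$. That step therefore costs at most $R_1+R_2$, however poor its predictions are. The audit replays the same decisions and so has comparable expected regret.

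## 4 A worked example

The budgeted coefficient can be much smaller than the offset coefficient suggests, because it uses the geometry of the smaller class.

Fix a dimension $d$. The actions are the points of a grid of mesh $T^{-2}$ in $[0,1]^d$. Let $\mathcal F_2$ consist of the $1$-Lipschitz functions $[0,1]^d\to[1/4,3/4]$. Let $\mathcal F_1$ consist of those that are also $c$-strongly convex, for a small fixed $c>0$. Constants in this section may depend on $c$ and $d$.

Separately, these classes admit regret $\tilde O(\sqrt T)$ (Agarwal et al., 2011) and $\tilde O(T^{(d+1)/(d+2)})$ (Kleinberg et al., 2008). Rounding actions to the grid changes the law of a run by only $O(1/T)$ in total variation. The corralling bound, tuned to keep the first rate, degrades the second to $T^{(2d+1)/(2d+2)}$.

**Proposition 2.** *One algorithm has expected regret $\tilde O(\sqrt T)$ on $\mathcal F_1$ and $\tilde O(T^{(d+1)/(d+2)})$ on $\mathcal F_2$.*

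**Proof.** Both classes are convex. Theorem 1, applied to each class alone, supplies the conditions for $i=j$. By Corollary 1, it remains to show that $\Phi_{1,2}(\sqrt T,1)=O(T^{(d+1)/(d+2)})$.

Fix $\bar f\in\mathcal F_1$ and $n\le T$. Put $\eta=An^{-1/(d+2)}$ for a large constant $A$. We show that the coefficient is at most $\eta$, so we may assume $\eta<1$.

For each $s\in\{\eta,2\eta,4\eta,\dots\}$ with $s\le1$, the set $B_s=\{a:\Delta_{\bar f}(a)\le s\}$ has diameter $O(\sqrt s)$. It therefore contains an $(s/8)$-net of size $O(s^{-d/2})$. Put mass $25/(ns^2)$ on each net point. For large $A$, the total mass is $O(\eta^{-2-d/2}/n)\le1$. Put the rest on a minimizer of $\bar f$. The resulting distribution $p$ has
$$\Delta_{\bar f}(p)=O(\eta^{-1-d/2}/n)\le n^{-1/2}\le\sqrt T/n.$$

Suppose $f\in\mathcal F_2$ has $f(a)<L^\star_{\bar f}-\eta$, and take the smallest $s$ with $a\in B_s$. Then $\bar f(a)-f(a)\ge s/2$, so the difference is at least $s/4$ at a net point. Hence
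$$D_p^2(f,\bar f)\ge\frac{25}{ns^2}\cdot\frac{s^2}{24}>\frac1n,$$
and $f$ is excluded from the supremum. ∎

## 5 Discussion

Model selection is governed by pairwise conditions on a budgeted coefficient. The entropy of a class matters for learning within it. Guarding against that class requires only testing. Several questions remain.

1. For general contextual classes, can the gap between $b=1$ and $b=h_i+\tau_j$ be closed by a finer complexity measure? Proposition 1 shows that $\Phi$ alone is not enough in general.
2. Can Theorem 2 be extended in full to an unknown context distribution? Both the choice of $p(\bar f)$ and the $O(\sqrt r)$ test of Lemma 2 use $\nu$.
3. When is there an efficient algorithm? We make no computational claims, and the proof of Theorem 3 is nonconstructive.
4. What is the corresponding theory for profiles below $\sqrt T$?

## A Preliminaries for main results

The next two lemmas are standard. We include their proofs.

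**Lemma 3.** *Fix an algorithm, models $f,\bar f$, a bounded stopping time $\sigma$, and an event $E$ determined by the first $\sigma$ rounds. Let $I=\sum_{t\le\sigma}D_H^2(f(\pi_t),\bar f(\pi_t))$. For $0<\eta<1$,*
$$\mathbb P_{\bar f}(E,\ I\le\eta)\le\mathbb P_f(E)+\sqrt\eta.$$

**Proof.** Write $e_t$ for the $t$-th term of $I$. Stop at $\sigma$, or earlier if the chosen decision would push the running sum above $\eta$. In the latter case, stop before observing its outcome.

Let $r_t$ be the ratio of the densities of the $t$-th outcome under $f$ and $\bar f$. Under $\bar f$, the stopped product $\prod_t\sqrt{r_t}/(1-e_t/2)$ has mean one. Also $\prod_t(1-e_t/2)\ge1-\eta/2$. Hence $\mathbb E_{\bar f}\prod_t\sqrt{r_t}\ge1-\eta/2$.

The two laws of the stopped history therefore have squared Hellinger distance at most $\eta$, and total variation at most $\sqrt\eta$. The event $E\cap\{I\le\eta\}$ is determined by this history. ∎

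**Lemma 4.** *Suppose $N$ experts predict a model before each round, and one expert's predictions $f_t$ give the true conditional laws of the outcomes. Let $\hat f_t$ be the Bayes mixture of the experts under a uniform prior, and let $\pi_t\sim p_t$. With probability at least $1-\delta$,*
$$\sum_tD_{p_t}^2(f_t,\hat f_t)\le\ln N+2\Lambda.$$

**Proof.** Let $W_t$ be the likelihood ratio of the mixture to the correct expert after $t$ rounds. Then $W_t\ge1/N$. The conditional mean of $\sqrt{W_t/W_{t-1}}$ is $1-D_{p_t}^2(f_t,\hat f_t)/2$. Thus
$$\sqrt{W_t}\,\exp\Big(\tfrac12\sum_{s\le t}D_{p_s}^2(f_s,\hat f_s)\Big)$$
is a nonnegative supermartingale starting at one. With probability at least $1-\delta$, it never exceeds $1/\delta$. ∎

## B Proofs from Section 3

### B.1 Testing

**Proof of Lemma 1.** There are at most $\log_2(4T)\le\Lambda$ levels. Level $u$ uses
$$(\Lambda u/\alpha)(18\Lambda+1)\lceil\tau_j/u\rceil=O(\Lambda^2\tau_j/\alpha)$$
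rounds. The claim about marginal laws is immediate.

For a sampled pair $(t,\pi)$, let $Z=D_H^2(f^\star(\pi),\hat f_t(\pi))$. Then $Z\in[0,2]$ and $\mathbb EZ=\mathcal E$. If $Z\ge u$ or $Z\le u/100$, Hoeffding's inequality shows that the majority vote errs with probability at most $e^{-\Lambda}\le\min\{1/2,\alpha/u\}$.

Suppose $\mathcal E\le\alpha$. By Markov's inequality, a flag at level $u$ has probability at most $101\alpha/u$. The number of flags is binomial with mean at most $101\Lambda$. By Chernoff's bound, it exceeds $202\Lambda$ with probability at most $e^{-33\Lambda}$. A union bound over levels gives the first claim.

Suppose $\mathcal E>1000\Lambda\alpha$. Pointwise,
$$Z\le\alpha+\sum_uu\,\mathbf 1\{Z\ge u\}.$$
So some level has $\mathbb P(Z\ge u)\ge999\alpha/u$. The mean number of flags at that level is at least $499\Lambda$. The number is at most $202\Lambda$ with probability at most $e^{-62\Lambda}\le\delta$. ∎

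**Proof of Lemma 2.** For the first claim, run the estimator on $\lceil100h_m/u\rceil\le T$ plays of $\pi$. Let $P$ be the average of its predicted outcome laws. By convexity, $D_H(P,f(\pi))\le\sqrt u/10$ with probability at least $1-\delta$. Report "far" if $D_H(P,\bar f(\pi))\ge\sqrt u/2$. The triangle inequality gives both requirements.

For the second claim we use a U-statistic, as in Dicker (2014), Kong and Valiant (2018), and Foster et al. (2019). Let $(\varphi_l)$ be an orthonormal basis of the span in $L_2(\nu)$, and put $G(x,x')=\sum_l\varphi_l(x)\varphi_l(x')$. The function $w(x)=(f-\bar f)(x,\pi(x))$ lies in this span. Given $N$ draws, put $y_s=\ell_s-\bar f(x_s,\pi(x_s))$ and
$$Y=\binom N2^{-1}\sum_{s<t}y_sy_tG(x_s,x_t).$$

Given the $s$-th draw, a summand has mean $y_sw(x_s)$. Since $|y_s|\le1$ and $\mathbb EG^2\le r$, the variance formula for U-statistics gives
$$\mathbb EY=\|w\|^2,\qquad\operatorname{Var}Y\le\frac{4\|w\|^2}N+\frac{2r}{N(N-1)}.$$
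The two hypotheses imply $\|w\|^2\ge u/2$ and $\|w\|^2\le0.015u$, respectively. Report "far" if $Y\ge u/4$. By Chebyshev's inequality, $N=O(\sqrt r/u)$ suffices. ∎

### B.2 Proof of Theorem 1

Fix an algorithm achieving $R$, indices $i\le j$, a reference $\bar f$ with optimal decision $\bar\pi$, and an integer $1\le N\le T$. Run the algorithm in $\bar f$. Let $\sigma$ be the first time that $\sum_t\Delta_{\bar f}(\pi_t)$ reaches $11R_i$, capped at $N$. Writing $\mathbf e_\pi$ for a point mass, define
$$p=\frac1{2N}\,\mathbb E_{\bar f}\Big[\sum_{t\le\sigma}\mathbf e_{\pi_t}+(2N-\sigma)\mathbf e_{\bar\pi}\Big].$$
Then $\Delta_{\bar f}(p)\le(11R_i+1)/(2N)\le11R_i/N$.

Put $c=1/2000$, and suppose $f\in\mathcal F_j$ has $D_p^2(f,\bar f)\le c/N$. The sum $I$ of Lemma 3 has mean at most $2c$, so $\mathbb P_{\bar f}(I>1/100)\le0.1$. Under $f$, the regret up to $\sigma$ exceeds $10R_j$ with probability at most $0.1$.

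By Lemma 3, with probability at least $0.7$ under $\bar f$, both $I\le1/100$ and $\sum_{t\le\sigma}\Delta_f(\pi_t)\le10R_j$ hold. On this event, Cauchy–Schwarz gives
$$\sum_{t\le\sigma}\Delta_{\bar f}(\pi_t)+\sigma(L^\star_{\bar f}-L_f^\star)=\sum_{t\le\sigma}\big(L_{\bar f}(\pi_t)-L_f^\star\big)\le10R_j+\sqrt T/10.\tag{3}$$

Suppose also that $g\in\mathcal F_i$ has $D_p^2(g,\bar f)\le c/N$. The same argument gives (3) for $g$, with $R_i$ in place of $R_j$, with probability at least $0.7$. Fix a history on which both inequalities hold.

Since $p$ puts mass at least $1/2$ on $\bar\pi$, we have $L_g^\star\le L_g(\bar\pi)\le L^\star_{\bar f}+\sqrt{2c/N}$. Thus (3) for $g$ implies
$$\sum_{t\le\sigma}\Delta_{\bar f}(\pi_t)\le10R_i+\sqrt T/10+\sqrt{2cT}<11R_i.$$
So $\sigma=N$ on this history, and (3) for $f$ gives $L^\star_{\bar f}-L_f^\star\le11R_j/N$. We have shown that
$$\mathsf{dec}_{i,j}\big(\bar f;11R_i/N,\sqrt{c/N}\big)\le11R_j/N.$$

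Let $C=22/c$. For real $n\in[1/c,T]$, take $N=\lfloor cn\rfloor\ge cn/2$. Monotonicity gives
$$n\cdot\mathsf{dec}_{i,j}\big(\bar f;CR_i/n,\sqrt{1/n}\big)\le CR_j.$$
For $n<1/c$, this holds because the coefficient is at most one. ∎

### B.3 Proof of Theorem 2

**Preprocessing.** For each integer $0\le k\le\lceil\log_2T\rceil$, keep the largest index $m$ with $R_m\le2^k$, if there is one. Every class with $R_m\le T$ is contained in a retained class whose target is at most $2R_m$. Targets above $T$ hold trivially. The hypotheses pass to the retained classes, so we may assume $M\le\Lambda$. Every epoch that starts has $n\le2T$, so there are at most $\Lambda^2$ epochs in total.

**The exploration distribution.** In stage $i$ we have $\Delta_{\bar f}(p(\bar f))\le\rho$. Each component of $p(\bar f)$ has weight at least $1/\Lambda$. Hence, for $g\in\mathcal F_i$ and $f\in\mathcal F_j$,
$$\max\big\{D^2_{p(\bar f)}(g,\bar f),\,D^2_{p(\bar f)}(f,\bar f)\big\}\le\frac{8000\Lambda b_{i,j}}n\quad\Longrightarrow\quad L^\star_{\bar f}\le L_f^\star+\frac{2\lambda R_j}n.\tag{4}$$

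**Regular epochs.** Fix $f^\star\in\mathcal F_m$. We state the required events in a form that also serves for Theorem 3. Call an epoch in stage $i\le m$ *regular* if the following hold.

(a) If the epoch passes Step 3, there are $g_t\in\mathcal F_i$ and $f_t\in\mathcal F_m$, with $L^\star_{f_t}\le L^\star+1/T$, such that
$$\sum_tD_{p_t}^2(g_t,\hat f_t)\le1000\Lambda b_{i,m},\qquad\sum_tD_{p_t}^2(f_t,\hat f_t)\le1000\Lambda b_{i,m}.$$

(b) If $i=m$, the epoch is not rejected in Step 3. Moreover, for every exploration round $t$ and every interval $J$,
$$\Big|\sum_{s\le t:\ v_s\in J}\big(L_{f^\star}(p_s)-L_{\hat f_s}(p_s)\big)\Big|\le\frac{\lambda R_m}8,\qquad\sum_{s\le t}\big(\ell_s-L_{f^\star}(p_s)\big)\le\frac{\lambda R_m}8.\tag{5}$$

**Lemma 5.** *Suppose all epochs in stages $i\le m$ are regular. Then stage $m$ is never rejected, and every epoch starts with $n(U-L^\star)\le10\lambda R_m$.*

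**Proof.** The bound on $U$ holds in the first epoch of each stage, where $n=8$ and $U=1$. Consider an epoch that reaches Step 4, so that $n\le T$. At most $n/4$ of its rounds are not live. By (a), each of the two distances in (4) exceeds its threshold in at most $n/8$ rounds. So at least $n/2$ rounds have
$$v_t\le L^\star+2/T+2\lambda R_m/n.$$
The same bound holds for $v$. The next ceiling $v+2\rho$ is therefore at most $L^\star+5\lambda R_m/n$. This proves the bound for the next epoch, whose parameter is $2n$.

Now consider stage $m$, and write $r=\lambda R_m=n\rho$. In its first epoch all rounds are live. We show by induction that no epoch is rejected, and that every later epoch starts with
$$L_{f^\star}(q)\le U-\rho.\tag{6}$$

A live round has $L_{\hat f_s}(p_s)\le U+\rho$. Any other round has $L_{f^\star}(p_s)\le U$ by (6). Thus (5) gives
$$\sum_{s\le t}(\ell_s-U)\le n\rho+r/8+r/8<2r,$$
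and Step 1 does not reject.

In a round that is not live, $L_{\hat f_s}(q)\ge L^\star_{\hat f_s}>U-1/T$. By (6),
$$L_{\hat f_s}(q)-L_{f^\star}(q)\ge\rho-1/T\ge\rho/2.$$
By (5), there are at most $(r/8)/(\rho/2)=n/4$ such rounds. So Step 2 does not reject. Step 3 does not reject by (b).

Finally, the set $\{t:v_t\le v\}$ has at least $n/2$ elements. All of them are live, since at least $3n/4$ rounds are live. By (5), the new fallback satisfies
$$L_{f^\star}(q)\le v+\rho+\frac{r/8}{n/2}\le(v+2\rho)-\rho/2.$$
This is (6) for the next epoch. ∎

**Lemma 6.** *Suppose an epoch in stage $i\le m$ starts with $n(U-L^\star)\le10\lambda R_m$. Conditionally on the preceding history, its expected regret is $O(\Lambda^6R_m)$.*

**Proof.** Let $\sigma\le n$ be the number of exploration rounds played. The rejection rule in Step 1 ensures that, on every history,
$$\sum_{s\le\sigma}(\ell_s-L^\star)\le2\lambda R_i+1+\sigma(U-L^\star)\le13\lambda R_m.$$
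By optional stopping, $\mathbb E\sum_{s\le\sigma}\Delta_{f^\star}(p_s)\le13\lambda R_m$.

Audits occur only if $\sigma=n$, and together they take $O(\Lambda^4n)$ rounds. Given the exploration history, each audit round has expected regret $\frac1n\sum_s\Delta_{f^\star}(p_s)$. Since gaps are nonnegative, the expected regret of the epoch is $O(\Lambda^4\lambda R_m)$. ∎

**Final bound.** Each epoch in a stage $i\le m$ is regular with conditional probability at least $1-(M+2)\delta$, for the following reasons.

- For (a), take $f_t=f^\star$ and let $g_t$ be the model found in Step 3. Apply Lemma 1 to the audit for $\mathcal F_m$.
- For (b), the estimator has total error at most $h_m$, except with probability $\delta$. Then $g=f^\star$ satisfies Step 3, and each audit passes except with probability $\delta$. By Cauchy–Schwarz, the first sum in (5) is at most $\sqrt{Th_m}\le R_m$ in absolute value.
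- By the maximal Azuma–Hoeffding inequality, the second sum in (5) stays below $\sqrt{T\Lambda}$, except with probability $\delta$.

Thus some epoch is irregular with probability $O(\Lambda^3\delta)$. Epochs satisfying the hypothesis of Lemma 6 contribute $O(\Lambda^8R_m)$ in expectation. By Lemma 5, other rounds occur only if some epoch is irregular, so they contribute $O(T\Lambda^3\delta)=O(1)$.

Suppose instead that the last stage is a separate algorithm. If $m<M$, it is reached only after an irregular epoch. If $m=M$, it adds at most $R_M$, since truncating a run cannot increase regret. ∎

### B.4 Proof of Theorem 3

Preprocess as above, and let $m(f)$ be the least index with $f\in\mathcal F_{m(f)}$. There are finitely many deterministic algorithms. By the minimax theorem, it suffices to find, for each finitely supported prior $\mu$ on $\mathcal F_M$, an algorithm with
$$\mathbb E_{f^\star\sim\mu}\,\mathbb E\big[\mathrm{Reg}/R_{m(f^\star)}\big]=O(\Lambda^8).$$

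Choose an optimal decision $\pi_f$ for each model. Define the *type* of $f$ to be $(m(f),\pi_f,\lceil TL_f^\star\rceil)$. There are $N\le M|\Pi|(T+1)$ types of positive prior mass. Put $b_0=\ln N+2\Lambda$, so that $b_0\le10b$.

For a type $\theta$, let $f_t^\theta$ be the posterior mixture of models given $\theta$ and the entire past. On histories of probability zero, take any model of that type. Conditionally on $f^\star$ having type $\theta$, with index $m$:

- $f_t^\theta$ gives the conditional law of the next outcome;
- $f_t^\theta\in\mathcal F_m$, by convexity;
- $L^\star_{f_t^\theta}\le L_{f_t^\theta}(\pi_{f^\star})\le L^\star+1/T$.

Treat the sequences $(f_t^\theta)_t$ as experts. Run Algorithm 1 with $b_{i,j}=b$ and the following changes. In each epoch of stage $i$, let $\hat f_t$ be the mixture of Lemma 4 over types with index at most $i$. Skip the stage if there are none. Let $\tilde f_t$ be the corresponding mixture over all types. Replace Step 3 by a check that uses no further rounds: pass if and only if
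$$\sum_tD_{p_t}^2(\tilde f_t,\hat f_t)\le4b_0$$
and some type $\theta'$ with index at most $i$ has $\sum_tD_{p_t}^2(f_t^{\theta'},\hat f_t)\le b_0$.

Condition on the true type $\theta$, with index $m$. We verify that each epoch is regular except with probability $O(\delta)$.

By Lemma 4, $\sum_tD_{p_t}^2(f_t^\theta,\tilde f_t)\le b_0$. If the check passes, the triangle inequality gives $\sum_tD_{p_t}^2(f_t^\theta,\hat f_t)\le9b_0$. This proves (a), with $f_t=f_t^\theta$ and $g_t=f_t^{\theta'}$.

In stage $m$, Lemma 4 also gives $\sum_tD_{p_t}^2(f_t^\theta,\hat f_t)\le b_0$, so the check passes. For (5), write
$$L_{f^\star}(p_s)-L_{\hat f_s}(p_s)=\big[L_{f^\star}(p_s)-\ell_s\big]+\big[\ell_s-L_{f_s^\theta}(p_s)\big]+\big[L_{f_s^\theta}(p_s)-L_{\hat f_s}(p_s)\big].$$
The first bracket is a martingale difference given $f^\star$, and the second is one given $\theta$. The indicators $\mathbf 1\{v_s\in J\}$ are predictable, and only $O(T^2)$ intervals need to be considered.

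By the maximal Azuma–Hoeffding inequality, all the resulting partial sums of either bracket have absolute value at most $2\sqrt{T\Lambda}$, except with probability $O(\delta)$. The third bracket contributes at most $\sqrt{Tb_0}\le4R_m$. This proves (5).

Lemma 5 is deterministic, and Lemma 6 holds conditionally on $f^\star$. As before, they give $\mathbb E[\mathrm{Reg}\mid\theta]=O(\Lambda^8R_m)$. Divide by $R_m$ and average over $\theta$. ∎

### B.5 Proofs for remaining results

**Proof of Corollary 2.** Discard classes with $R_m>T$. Fix $i\le j$, $n\le T$, and $\bar f\in\mathrm{co}(\mathcal F_i)$. Put $\rho=5R_i/n$, $\varepsilon^2=b_{i,j}/n$, and $\gamma=\rho/(4\varepsilon^2)\le T$. Choose $p$ such that
$$\Delta_f(p)\le2d_j/\gamma+\gamma D_p^2(f,\bar f)\qquad\text{for all }f\in\mathcal F_j.$$

Let $\xi=\Delta_{\bar f}(p)$. Form $p'$ by giving weight $\rho/(\rho+2\xi)$ to $p$ and the remaining weight to an optimal decision for $\bar f$. Then $\Delta_{\bar f}(p')\le\rho$.

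If $D_{p'}(f,\bar f)\le\varepsilon$, then $2\gamma D_p^2(f,\bar f)\le\rho/2+\xi$. Using $D_p\le\gamma D_p^2+1/(4\gamma)$, we obtain
$$\xi+L^\star_{\bar f}-L_f^\star\le\Delta_f(p)+D_p(f,\bar f)\le\frac{9d_j}{4\gamma}+\frac\rho2+\xi.$$
Cancel $\xi$, multiply by $n$, and use (2):
$$\Phi_{i,j}(5R_i,b_{i,j})\le\frac{9d_jb_{i,j}T}{5R_i}+\frac{5R_i}2\le5R_j.$$
Condition (2) also gives $R_i^2\ge h_iT$. Apply Theorem 2 to $5R$. ∎

**Unknown context distribution.** Suppose there are $K$ actions, condition (2) holds with $d_j=K$, and the estimators and tests do not use $\nu$. Change Algorithm 1 in three ways.

1. Every round is live, and $p_t$ is the inverse gap weighting rule for $\hat f_t$ with parameter $\gamma=KT/R_i$.
2. The search for $g$ in Step 3 is omitted.
3. The new ceiling is the average exploration loss plus $\rho$.

The resulting algorithm does not use $\nu$. For every $\nu$, the inverse gap weighting inequality of Foster and Rakhlin (2020) gives
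$$\Delta_{f^\star}(p_t)\le2K/\gamma+\gamma D_{p_t}^2(f^\star,\hat f_t).$$

Except with probability $O(\Lambda^3\delta)$, the estimator and audit guarantees used in Appendix B.3 hold, and all exploration partial sums of $\ell_s-L_{f^\star}(p_s)$ have absolute value at most $\sqrt{T\Lambda}$. On this event every ceiling is at least $L^\star$.

After a passed audit in stage $i\le m$,
$$\sum_s\Delta_{f^\star}(p_s)\le2R_i+1000\Lambda R_m\le\lambda R_m.$$
So the next epoch starts with $n(U-L^\star)\le10\lambda R_m$. In stage $m$ the same sum is at most $3R_m$, so Step 1 never rejects, and the audits pass. These are the conclusions of Lemma 5. The rest of the proof is unchanged. ∎

**Proof of Proposition 1.** Choose binary linear codes $V_0\subset V\subset\mathbb F_2^k$, with $V_0$ of index two in $V$. We require that both $V$ and $V_0^\perp$ have minimum distance greater than $k/10$. For large $k$, random codes with $\dim V_0=k/2$ have this property by the Gilbert–Varshamov argument. In either coset of $V_0$, any $k/10$ coordinates of a uniform codeword are independent uniform bits.

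Models are indexed by $z\in V$. There are three kinds of decisions:

- A *safe* decision has loss $1/2$.
- For each $l\le k$, a *query* has loss $1$ and reveals $z_l$ with probability $\omega$.
- For each $z'\in V\setminus V_0$, a *guess* has loss $0$ if $z=z'$ and loss $1$ otherwise.

Let $\mathcal F_1$ correspond to $V_0$ and $\mathcal F_2$ to $V$. Lemma 4 gives $h_1=O(k)$. Each decision has at most three outcomes, so the empirical law of $N$ draws has expected squared Hellinger error $O(1/N)$. The first argument in the proof of Lemma 2 then gives $\tau_1,\tau_2=O(1)$.

For the first claim, the safe decision is optimal on $\mathcal F_1$. On $\mathcal F_2$, query each coordinate until it is revealed, and then play optimally.

For the second claim, let $R=20b/\omega$. Values $n\le R$ contribute at most $R$ to $\Phi_{1,j}$. For $n>R$, spread mass $\min\{1,2R/n\}$ uniformly over the queries and put the rest on the safe decision. This meets the budget. For $g\in\mathcal F_1$ and $f\in\mathcal F_2\setminus\mathcal F_1$,
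$$D_p^2(g,f)>\frac Rn\cdot\frac{2\omega}{10}=\frac{4b}n.$$
So $g$ and $f$ cannot both be within $\sqrt{b/n}$ of the reference. All models in $\mathrm{co}(\mathcal F_1)$ have optimal loss $1/2$, so the coefficient is zero.

For the third claim, draw $z$ uniformly from $V_0$. The expected number of revealed bits is at most $2\omega\cdot k/(400\omega)=k/200$. So fewer than $k/20$ are revealed with probability at least $0.9$.

Now draw $z$ uniformly from $V\setminus V_0$, and consider a modified run in which every guess returns loss $1$. Until $k/20$ bits are revealed, this run has the same law as the previous one. Given a history with fewer revealed bits, each codeword has conditional probability at most $2^{-k/20}$. Hence, with probability at least $0.9-T2^{-k/20}\ge0.8$, no guess equals $z$. On this event the modified run coincides with the true run, and its regret is at least $T/2$. ∎
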